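\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Linearity of Optimal $L^p$ Estimators under Gaussian Noise: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a random vector $X$ is to be recovered under $L^p$ loss from $Y=X+Z$, with $Z$ standard normal. Barnes, Dytso, Liu and Poor showed that, when $1\le p\le 2$, only a Gaussian prior makes a positive definite linear estimator optimal. Their proof relies on Fourier analysis of tempered distributions. This paper gives a short proof that uses neither distributions nor Fourier transforms. Varying one coordinate of the observation makes the problem scalar, and the scalar problem is solved by expanding a square. The argument applies to every real matrix, including singular and non-symmetric ones.
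\end{abstract}

\section{Introduction}

Let $X\in\bbR^n$ have an arbitrary prior distribution $P_X$, and suppose that we observe
\begin{equation}
Y=X+Z,
\end{equation}
where $Z\sim\cN(0,\sfI)$ is independent of $X$. For $p\ge1$, call an estimator $f$ \emph{optimal} if it minimizes the risk
\begin{equation}\label{eq:risk}
\bbE\left[\|X-f(Y)\|_p^p\right],\qquad \|x\|_p^p=\sum_{i=1}^n|x_i|^p,
\end{equation}
over all measurable maps. The question is which priors make
\begin{equation}\label{eq:linear}
f(y)=\sfA y
\end{equation}
optimal for a given matrix $\sfA\in\bbR^{n\times n}$.

Barnes, Dytso, Liu and Poor \cite[Thm.~7]{multi} answered it for $1\le p\le2$.\footnote{In their notation, \eqref{eq:risk} is the case $k=p$ of the loss $\|x\|_k^p$. This is the case that their theorem treats.} If $0\prec\sfA\prec\sfI$, then exactly one prior works, namely $\cN(0,(\sfI-\sfA)^{-1}\sfA)$. If some eigenvalue of $\sfA$ is at least one, then no prior works. Our purpose is to give a simpler proof of this theorem.

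\subsection{Past Work}

For $p=2$ the optimal estimator is the conditional mean, and the result is classical; see \cite{DY} and \cite[App.~B]{scalar}.

The case $n=1$ with $1\le p\le 2$ was settled in \cite{scalar}, and \cite{multi} carries that method over to vectors. There, optimality is written as a system of convolution equations for a measure $\mu$, and the system is solved in four stages. First, a growth estimate shows that $\mu$ is a tempered distribution. Second, a separate theorem on the zeros of the Fourier transform of the kernel \cite[Thm.~14]{scalar} confines the support of $\widehat\mu$ to the origin. Third, the structure theorem for distributions supported at a point makes $\mu$ a polynomial. Fourth, an induction on the degree makes the polynomial constant. We know of no other proof of the full statement.

Two other methods are available for $n=p=1$. Letac, Mattner and Piccioni \cite{LMP} showed that a natural exponential family whose parameter is always a median must be Gaussian. Up to an affine change of variable, this is the case $p=1$, $a>0$ of Proposition~\ref{prop:scalar} below. Their proof rests on Deny's theorem on the equation $\mu=\mu*\sigma$. Barnes and Dytso \cite{BD} avoid distributions for priors with a bounded density, using Hermite expansions and Fourier estimates involving the Dawson function.

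\subsection{Contributions and Outline}

The proof given here needs none of the four stages above. It rests on two observations.
\begin{itemize}
\item Moving $y$ along the $i$th coordinate axis exponentially tilts the posterior law of $X_i$. The problem therefore reduces to a single equation on the real line.
\item The kernel of that equation is the derivative of a mixture of centered Gaussian densities, and each such density is a convolution square. The equation can then be solved with the inequality $2uv\le u^2+v^2$.
\end{itemize}
Beyond calculus and the basic theorems of integration, we use only the fact that an everywhere finite moment generating function determines its distribution.

Several ingredients are borrowed. The change of measure that produces a convolution appears in \cite{LMP,scalar,multi}, and the passage to a positive antiderivative of the kernel appears in \cite{scalar,multi}. The mixture formula in Lemma~\ref{lem:kernel} is a classical integral for the incomplete gamma function \cite[\S8.6]{NIST}; for $p=1$ it is Craig's formula \cite{Craig}. Lemma~\ref{lem:square} adapts the energy argument for uniqueness in potential theory \cite{Landkof}, with a slowly varying cutoff of the kind used to prove recurrence and Liouville theorems \cite{Grigoryan}. The last step, from a linear conditional mean to a Gaussian prior, is the usual argument for $p=2$.

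Section~\ref{sec:prelim} describes the posterior and solves the scalar convolution equation. Section~\ref{sec:main} states and proves the characterization, Theorem~\ref{thm:main}.

\subsection{Notation}

We write $\phi$ for the density of $Z$, $\gamma_v$ for the density of the scalar law $\cN(0,v)$ with $v>0$, and $e_i$ for the $i$th standard basis vector. Gaussian laws may be degenerate. The relation $\sfA\succeq0$ includes symmetry of $\sfA$. For a function $h$ and a measure $\mu$ on $\bbR$,
\begin{equation}
(h*\mu)(t)=\int h(t-x)\,\rmd\mu(x),
\end{equation}
and $h\mu$ is the measure with density $h$ with respect to $\mu$.

\section{Preliminaries}\label{sec:prelim}

\subsection{A Coordinatewise Optimality Condition}

Let $Q_y$ be the law of $X$ given $Y=y$. By Bayes' rule,
\begin{align}
\rmd Q_0(x)&\propto \rme^{-\|x\|_2^2/2}\,\rmd P_X(x),\label{eq:Q0}\\
\rmd Q_y(x)&=\rme^{x^Ty}\,\rmd Q_0(x)/L(y),\label{eq:Qy}
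\end{align}
where $L(y)=\int\rme^{x^Ty}\,\rmd Q_0(x)$. The Gaussian factor in \eqref{eq:Q0} makes $L$ finite and smooth on $\bbR^n$, whatever the prior.

\begin{lem}\label{lem:opt}
Let $p\ge1$. The estimator \eqref{eq:linear} is optimal if and only if, for every $y\in\bbR^n$ and every $i$, the number $(\sfA y)_i$ minimizes
\begin{equation}\label{eq:post}
c\mapsto\int|x_i-c|^p\,\rmd Q_y(x).
\end{equation}
\end{lem}

\begin{proof}
The risk of $f$ is $\int r(f(y),y)\,\rmd y$, where
\begin{equation}
r(u,y)=\bbE\left[\|X-u\|_p^p\,\phi(y-X)\right]
\end{equation}
is continuous by bounded convergence. Since the loss is a sum over coordinates, the stated condition says that $\sfA y$ minimizes $r(\cdot,y)$ for every $y$. This implies optimality.

Conversely, suppose that \eqref{eq:linear} is optimal. Its risk is finite, being at most that of $f(y)=y$. If $r(u,y)<r(\sfA y,y)$ for some $u$ and $y$, then the inequality persists on a ball around $y$. Using the value $u$ on that ball would lower the risk, a contradiction.
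\end{proof}

The next statement identifies the Gaussian prior through $Q_0$ and gives the easy direction of the theorem.

\begin{prop}\label{prop:gauss}
Let $p\ge 1$ and $\sfA\succeq0$. Then $Q_0=\cN(0,\sfA)$ if and only if
\begin{equation}\label{eq:prior}
\sfA\prec\sfI\quad\text{and}\quad X\sim\cN\left(0,(\sfI-\sfA)^{-1}\sfA\right).
\end{equation}
In that case \eqref{eq:linear} is optimal, and every optimal estimator agrees with it almost everywhere.
\end{prop}

\begin{proof}
By \eqref{eq:Q0}, $Q_0=\cN(0,\sfA)$ means that $P_X$ is proportional to the measure $\rme^{\|x\|_2^2/2}\cN(0,\sfA)$. In an orthonormal eigenbasis of $\sfA$, this measure is a product with one factor $\rme^{u^2/2}\cN(0,\lambda)$ for each eigenvalue $\lambda$. The factor has infinite mass if $\lambda\ge1$, and is proportional to $\cN(0,\lambda/(1-\lambda))$ if $0\le\lambda<1$. This proves the equivalence.

In that case \eqref{eq:Qy} gives $Q_y=\cN(\sfA y,\sfA)$. The convex function \eqref{eq:post} is then symmetric about $(\sfA y)_i$, so it is minimized there. It has no other minimizer, by strict convexity if $p>1$ and by uniqueness of a Gaussian median if $p=1$. Thus $\sfA y$ is the only minimizer of $r(\cdot,y)$, and the last claim follows.
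\end{proof}

\subsection{A Gaussian Mixture Kernel}

\begin{lem}\label{lem:kernel}
Let $1\le p\le2$. There is a random variable $V$ with values in $(0,1]$ such that the even probability density $G(x)=\bbE[\gamma_V(x)]$ is finite and continuous, satisfies $G(x)\le G(0)\rme^{-x^2/2}$, and has derivative
\begin{equation}\label{eq:Gprime}
G'(x)=-\kappa\,\sign(x)|x|^{p-1}\rme^{-x^2/2},\quad x\ne0,
\end{equation}
for some constant $\kappa>0$.
\end{lem}

\begin{proof}
For $p=2$, take $V=1$. For $p<2$, take $V=1/(1+S)$, where $S$ has density proportional to $s^{-p/2}(1+s)^{-3/2}$ on $(0,\infty)$. Then, for some $C>0$,
\begin{equation}
G(x)=C\int_0^\infty \rme^{-(1+s)x^2/2}\,\frac{s^{-p/2}}{1+s}\,\rmd s .
\end{equation}
The integral is finite for $x=0$, which gives both continuity and the bound. For $x\neq0$,
\begin{equation}
G'(x)=-Cx\,\rme^{-x^2/2}\int_0^\infty\rme^{-sx^2/2}s^{-p/2}\,\rmd s,
\end{equation}
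and the last integral equals $\Gamma(1-p/2)\,(x^2/2)^{p/2-1}$.
\end{proof}

Since $\gamma_v=\gamma_{v/2}*\gamma_{v/2}$, the kernel factors as
\begin{equation}\label{eq:factor}
G(x-y)=\bbE\int\gamma_{V/2}(t-x)\,\gamma_{V/2}(t-y)\,\rmd t .
\end{equation}

\subsection{A Convolution Equation on the Line}

The following lemma is the core of the proof. It compares $\mu$ with Lebesgue measure, which solves the same equation.

\begin{lem}\label{lem:square}
Let $G$ be as in Lemma~\ref{lem:kernel}, and let $\mu$ be a non-negative, locally finite measure on $\bbR$. If $G*\mu\equiv1$, then $\gamma_1*\mu\equiv1$.
\end{lem}

\begin{proof}
Because $\int G=1$ and $G*\mu\equiv1$, the measure
\begin{equation}
\rmd\pi(x,y)=G(x-y)\,\rmd\mu(x)\,\rmd y
\end{equation}
has $\mu$ as its first marginal and Lebesgue measure as its second.

Let $0<\eps\le1$ and $w(x)=\rme^{-\eps|x|}$. The ratio $w(y)/w(x)$ lies between $\rme^{-\eps|x-y|}$ and $\rme^{\eps|x-y|}$, and $\rme^{\eps z}-1\le\eps\rme^z$ for $z\ge0$. Hence
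\begin{align}
w(x)\,\rme^{-|x-y|}&\le w(y),\\
|w(x)-w(y)|&\le\eps\,w(x)\,\rme^{|x-y|}.
\end{align}
Square these inequalities and integrate them against $\pi$. With $c_\pm=\int G(z)\rme^{\pm2|z|}\,\rmd z\in(0,\infty)$, the results are
\begin{gather}
c_-\int w^2\,\rmd\mu\le\int w(y)^2\,\rmd y=\frac1\eps,\label{eq:finite}\\
\int\big(w(x)-w(y)\big)^2\rmd\pi\le\eps^2c_+\!\int w^2\,\rmd\mu\le\frac{c_+}{c_-}\,\eps.\label{eq:small}
\end{gather}

Now set $F=\gamma_{V/2}*(w\mu)$ and $H=\gamma_{V/2}*w$. By \eqref{eq:factor} and Tonelli's theorem,
\begin{align}
\bbE\!\int\! FH\,\rmd t&=\int w(x)w(y)\,\rmd\pi,\label{eq:FH}\\
\bbE\!\int\! F^2\,\rmd t&=\iint\! G(x-y)w(x)w(y)\,\rmd\mu(x)\rmd\mu(y)\notag\\
&\le\int w^2\,\rmd\mu=\int w(x)^2\,\rmd\pi,\label{eq:FF}
\end{align}
where the inequality uses $2w(x)w(y)\le w(x)^2+w(y)^2$ and $G*\mu\equiv1$. The same computation with Lebesgue measure in place of $\mu$ gives
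\begin{equation}\label{eq:HH}
\bbE\!\int\! H^2\,\rmd t\le\int w(y)^2\,\rmd y=\int w(y)^2\,\rmd\pi .
\end{equation}
The quantities in \eqref{eq:FH}--\eqref{eq:HH} are finite by \eqref{eq:finite}. Expanding the square and applying \eqref{eq:small}, we obtain
\begin{equation}
\bbE\!\int\!(F-H)^2\,\rmd t\le\int\!\big(w(x)-w(y)\big)^2\rmd\pi\le\frac{c_+}{c_-}\,\eps .
\end{equation}

As $\eps\downarrow0$, monotone convergence gives $F\uparrow\gamma_{V/2}*\mu$ and $H\uparrow1$ pointwise. By Fatou's lemma,
\begin{equation}
\bbE\int\big((\gamma_{V/2}*\mu)(t)-1\big)^2\,\rmd t=0 .
\end{equation}
So $\gamma_{v/2}*\mu=1$ almost everywhere for some $v\in(0,1]$. Convolving with $\gamma_{1-v/2}$ yields $\gamma_1*\mu\equiv1$.
\end{proof}

\section{Main Result}\label{sec:main}

The following statement contains \cite[Thm.~7]{multi}, and it makes no assumption on the matrix.

\begin{thm}\label{thm:main}
Let $1\le p\le2$ and $\sfA\in\bbR^{n\times n}$. The estimator $f(y)=\sfA y$ is optimal if and only if
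\begin{equation}
0\preceq\sfA\prec\sfI\quad\text{and}\quad X\sim\cN\left(0,(\sfI-\sfA)^{-1}\sfA\right).
\end{equation}
It is then the only optimal estimator, up to null sets. In particular, when some eigenvalue of $\sfA$ is at least one, this estimator is inadmissible in the sense of \cite{multi}: there is no prior for which it is optimal.
\end{thm}

Sufficiency and uniqueness are in Proposition~\ref{prop:gauss}. We prove necessity in two steps.

\subsection{An Affine Minimizer Determines the Mean}

\begin{prop}\label{prop:scalar}
Let $1\le p\le2$ and $a,b\in\bbR$. Let $\nu$ be a probability measure on $\bbR$ with $\int\rme^{tx}\,\rmd\nu(x)<\infty$ for all $t$. Suppose that, for every $t\in\bbR$, the function
\begin{equation}
R_t(c)=\int|x-c|^p\,\rme^{tx}\,\rmd\nu(x)
\end{equation}
attains its minimum at $c=b+at$. Then $\nu$ has mean $b$.
\end{prop}

\begin{proof}
After translating $\nu$, we may assume that $b=0$.

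\emph{Case $a>0$.} Passing to the variables $x/\sqrt a$ and $\sqrt a\,t$, we may also assume that $a=1$. All but countably many $t$ satisfy $\nu(\{t\})=0$. For such $t$, dominated convergence shows that $R_t$ is differentiable at its minimizer $c=t$, and that
\begin{equation}\label{eq:foc}
\int\sign(t-x)|t-x|^{p-1}\rme^{tx}\,\rmd\nu(x)=0 .
\end{equation}
Put $\rmd\mu(x)=\rme^{x^2/2}\,\rmd\nu(x)$, so that
\begin{equation}\label{eq:tilt}
\rme^{-(t-x)^2/2}\,\rmd\mu(x)=\rme^{-t^2/2}\,\rme^{tx}\,\rmd\nu(x).
\end{equation}
By \eqref{eq:tilt} and Lemma~\ref{lem:kernel}, the functions $G*\mu$ and $|G'|*\mu$ are bounded on bounded intervals, and \eqref{eq:foc} says that $G'*\mu=0$ almost everywhere. Fubini's theorem gives
\begin{equation}
(G*\mu)(t)-(G*\mu)(0)=\int_0^t(G'*\mu)(s)\,\rmd s=0 .
\end{equation}
Thus $G*\mu$ equals a constant $m>0$. Lemma~\ref{lem:square}, applied to $\mu/m$, shows that $\gamma_1*\mu$ is constant. By \eqref{eq:tilt} and $\nu(\bbR)=1$, this means that $\int\rme^{tx}\,\rmd\nu(x)=\rme^{t^2/2}$. Hence $\nu$ has mean zero.

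\emph{Case $a\le0$} (not needed when $\sfA\succ0$). For $t\ge0$, the convex function $R_t$ has a minimizer in $(-\infty,0]$. So $R_t(0)\le R_t(2\delta)$ for every $\delta>0$, that is,
\begin{equation}
\int\big(|x|^p-|x-2\delta|^p\big)\,\rme^{t(x-\delta)}\,\rmd\nu(x)\le0 .
\end{equation}
As $t\to\infty$, the integral over $x\le\delta$ stays bounded, while the integral over $x>\delta$ tends to $+\infty$ unless $\nu((\delta,\infty))=0$. Therefore $\nu((0,\infty))=0$. The reflection of $\nu$ satisfies the same hypothesis, so $\nu$ is the point mass at zero.
\end{proof}

\subsection{The Prior is Gaussian}

Suppose that \eqref{eq:linear} is optimal, and fix $y$ and $i$. For all $t\in\bbR$,
\begin{align}
\rmd Q_{y+te_i}(x)&\propto\rme^{tx_i}\,\rmd Q_y(x),\\
\big(\sfA(y+te_i)\big)_i&=(\sfA y)_i+\sfA_{ii}\,t .
\end{align}
By Lemma~\ref{lem:opt} at the points $y+te_i$, the $i$th marginal of $Q_y$ satisfies the hypotheses of Proposition~\ref{prop:scalar} with $b=(\sfA y)_i$ and $a=\sfA_{ii}$. Its mean is therefore $(\sfA y)_i$. Since $y$ and $i$ were arbitrary,
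\begin{equation}\label{eq:grad}
\nabla\log L(y)=\int x\,\rmd Q_y(x)=\sfA y,\quad y\in\bbR^n .
\end{equation}
Differentiating at $y=0$ shows that $\sfA$ is the covariance matrix of $Q_0$, so $\sfA\succeq0$. Integrating \eqref{eq:grad} from $L(0)=1$ gives $L(y)=\rme^{y^T\sfA y/2}$, the moment generating function of $\cN(0,\sfA)$. Hence $Q_0=\cN(0,\sfA)$, and Proposition~\ref{prop:gauss} yields \eqref{eq:prior}. This proves Theorem~\ref{thm:main}. \hfill$\square$

\subsection{The Role of the Condition $p\le2$}

The bound $p\le2$ enters only through Lemma~\ref{lem:kernel}. For $p>2$, the weight $s^{-p/2}$ is not integrable at the origin, and the construction of the mixture breaks down. The theorem itself fails in that range: for $n=1$, non-Gaussian priors with a linear optimal estimator are exhibited in \cite[Thm.~12]{scalar} and \cite[Thm.~8]{multi}.

\begin{thebibliography}{9}

\bibitem{multi}
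L.~P. Barnes, A.~Dytso, J.~Liu, and H.~V. Poor, ``Multivariate priors and the linearity of optimal Bayesian estimators under Gaussian noise,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024. Numbering as in arXiv:2401.16701.

\bibitem{DY}
P.~Diaconis and D.~Ylvisaker, ``Conjugate priors for exponential families,'' \emph{Ann. Statist.}, vol.~7, no.~2, pp.~269--281, 1979.

\bibitem{scalar}
L.~P. Barnes, A.~Dytso, J.~Liu, and H.~V. Poor, ``$L^1$ estimation: On the optimality of linear estimators,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~11, pp.~8026--8039, 2024. Numbering as in arXiv:2309.09129.

\bibitem{LMP}
G.~Letac, L.~Mattner, and M.~Piccioni, ``The median of an exponential family and the normal law,'' \emph{Statist. Probab. Lett.}, vol.~133, pp.~38--41, 2018.

\bibitem{BD}
L.~P. Barnes and A.~Dytso, ``Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation,'' arXiv:2511.16864, 2025.

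\bibitem{NIST}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{Craig}
J.~W. Craig, ``A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations,'' in \emph{Proc. IEEE MILCOM}, 1991, pp.~571--575.

\bibitem{Landkof}
N.~S. Landkof, \emph{Foundations of Modern Potential Theory}. Springer, 1972.

\bibitem{Grigoryan}
A.~Grigor'yan, ``Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds,'' \emph{Bull. Amer. Math. Soc.}, vol.~36, no.~2, pp.~135--249, 1999.

\end{thebibliography}

\end{document}
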